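# A Short Proof of Prékopa's Bivariate Moment Inequalities, with a Sign Correction

Claude

*Autonomous unpublished manuscript*

Prékopa (1993) gave four conditions for a function on a finite planar grid to lie above (below) its tensor product Lagrange polynomial, when both node sets are dual feasible in the univariate minimization (maximization) moment problem. We give a proof that uses only the remainder formula in one variable, which is also proved here. The main step shows that the condition on mixed divided differences implies one of the other conditions. Seven of the eight cases are proved as stated. The eighth, the upper bound under positive mixed divided differences, is false for the node sets listed in that paper. We give a counterexample and prove this case with the sign of the mixed differences reversed.

AMS *subject classifications.* Primary: 60E15; Secondary: 41A05, 41A63, 90C05.

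*Key words and phrases.* Discrete moment problem, dual feasible basis, divided difference, tensor product interpolation.

## 1. Introduction

Let the random vector $(\xi_1,\xi_2)$ take its values in $Z_1\times Z_2$, where $Z_1,Z_2$ are finite sets of real numbers. Suppose that all we know about its distribution are the moments $\mu_{\alpha\beta}=E[\xi_1^\alpha\xi_2^\beta]$ for $0\le\alpha\le m_1$, $0\le\beta\le m_2$, where $0\le m_i<|Z_i|$. For a function $f$ on $Z_1\times Z_2$, the best bounds on $E[f(\xi_1,\xi_2)]$ are the values of the linear programs

$$\min(\max)\ \sum_{x\in Z_1}\sum_{y\in Z_2} f(x,y)\,p(x,y) \tag{1.1}$$

subject to

$$\sum_{x\in Z_1}\sum_{y\in Z_2}\mathbf a(x,y)\,p(x,y)=\mathbf b,\qquad p\ge 0,$$

where $\mathbf a(x,y)=(x^\alpha y^\beta)$ and $\mathbf b=(\mu_{\alpha\beta})$. We put $\varepsilon=1$ when minimizing and $\varepsilon=-1$ when maximizing.

A basis is a nonsingular square matrix $B$ formed from the columns $\mathbf a(x,y)$. Its dual vector $\mathbf u$ solves $B^{\mathrm T}\mathbf u=\mathbf f_B$, where $\mathbf f_B$ lists the values of $f$ at the basic points. In other words, the polynomial $\mathbf u^{\mathrm T}\mathbf a(x,y)$ interpolates $f$ at those points. The basis is *primal feasible* if $B^{-1}\mathbf b\ge0$, and *dual feasible* if

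$$\varepsilon\,\bigl(f(x,y)-\mathbf u^{\mathrm T}\mathbf a(x,y)\bigr)\ge0\quad\text{on } Z_1\times Z_2. \tag{1.2}$$

The same definitions apply in one variable.

The main result of Prékopa (1993), his Theorem 5.1, asserts that the product of two univariate dual feasible bases is dual feasible if $f$ satisfies one of four conditions (i)–(iv). His Theorem 5.2 gives the resulting bounds on the expectation. The original proof passes through the determinant formula for divided differences and a bordered determinant of a Kronecker product. For condition (iii) it also quotes a bivariate remainder identity of Popoviciu (1945).

The proof below needs none of these. It consists of three applications of one univariate lemma. Two of them settle case (i). The third, in which the lemma is applied to a *divided difference* of $f$, shows that (iii) implies (i).

That last step also shows that the mixed differences in (iii) should have the sign $\varepsilon$. The original asks for positive differences in both problems, and Section 5 shows that the upper bound can then fail. So this one case has to be corrected, either by reversing the sign or by reading the dual feasibility hypothesis more restrictively. We prove both versions.

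The ingredients are classical. Lemma 2.1 is the usual remainder formula (see Jordan (1965)), and its proof by leading coefficients is the textbook one (see Conte and de Boor (1980)). Its use for recognizing dual feasible bases is due to Prékopa (1990, 1993). Interpolating in one variable at a time is the route that Prékopa indicates for (i) and (ii), and it is standard in tensor product interpolation; see de Boor (1997) for error formulas. Functions with nonnegative mixed differences go back to Popoviciu, and Komisarski and Rajba (2024) also study them by taking differences of differences. Further families of dual feasible bases are given by Mádi-Nagy and Prékopa (2004). What we have not seen elsewhere is the reduction of (iii) to (i) and the correction of the sign.

## 2. Lagrange Polynomials and Dual Feasibility in One Variable

Let $h$ be a function on a finite set $Z\subset\mathbb R$. For a nonempty $S\subseteq Z$ write

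$$\omega_S(z)=\prod_{s\in S}(z-s),\qquad P_Sh(z)=\sum_{s\in S}h(s)\prod_{t\in S\setminus\{s\}}\frac{z-t}{s-t}.$$

Thus $P_Sh$ is the unique polynomial of degree less than $|S|$ that agrees with $h$ on $S$. The divided difference $[S]h$, of order $|S|-1$, is defined by $[\{s\}]h=h(s)$ and

$$(b-a)\,[S]h=[S\setminus\{a\}]h-[S\setminus\{b\}]h,\qquad a=\min S<b=\max S. \tag{2.1}$$

We say that a nonempty set $X\subseteq Z$ *has sign* $\varepsilon$ if $\varepsilon\,\omega_X>0$ on $Z\setminus X$.

**LEMMA 2.1** *For a nonempty $X\subseteq Z$ and $t\in Z\setminus X$,*

$$h(t)-P_Xh(t)=\omega_X(t)\,[X\cup\{t\}]h. \tag{2.2}$$

*Hence, if $X$ has sign $\varepsilon$ and the divided differences of $h$ of order $|X|$ are positive (nonnegative), then $\varepsilon(h-P_Xh)$ is zero on $X$ and positive (nonnegative) on $Z\setminus X$.*

**PROOF** With $a,b$ as in (2.1), we have the Aitken–Neville identity

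$$(b-a)P_Sh(z)=(z-a)P_{S\setminus\{a\}}h(z)-(z-b)P_{S\setminus\{b\}}h(z),$$

because the two sides have degree less than $|S|$ and agree on $S$. So the coefficient of $z^{|S|-1}$ in $P_Sh$ obeys (2.1), and by induction it equals $[S]h$. The polynomial $P_{X\cup\{t\}}h-P_Xh$ has degree at most $|X|$ and vanishes on $X$. Comparing coefficients of $z^{|X|}$ therefore gives

$$P_{X\cup\{t\}}h-P_Xh=\bigl([X\cup\{t\}]h\bigr)\,\omega_X. \tag{2.3}$$

Evaluate this at $t$. □

The node sets in Prékopa's theorem are those that are dual feasible in the univariate problem whose objective $h$ has positive divided differences of order $|X|$. Dual feasibility means $\varepsilon(h-P_Xh)\ge0$, so by (2.2) these are exactly the sets of sign $\varepsilon$.

His explicit patterns are easily checked. Let $Z=\{z_0<\cdots<z_n\}$. At the points of $Z$ where they do not vanish, $(z-z_j)(z-z_{j+1})$ and $z-z_0$ are positive, and $z-z_n$ is negative. Hence the following subscript sets have the signs shown.

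| | $\lvert X\rvert$ even | $\lvert X\rvert$ odd |
|---|---|---|
| $\varepsilon=1$ | $\{j,j+1,\dots,k,k+1\}$ | $\{0,j,j+1,\dots,k,k+1\}$ |
| $\varepsilon=-1$ | $\{0,j,j+1,\dots,k,k+1,n\}$ | $\{j,j+1,\dots,k,k+1,n\}$ |

## 3. The Bivariate Problem

Fix $X\subseteq Z_1$ and $Y\subseteq Z_2$ with $|X|=m_1+1$ and $|Y|=m_2+1$. Let $P$ denote $P_X$ acting on the variable $x$, and let $Q$ denote $P_Y$ acting on $y$. Divided differences in these variables are written $[S]_x$ and $[T]_y$. An operation in $x$ commutes with an operation in $y$, since this is just an exchange of two finite sums. The tensor product Lagrange polynomial is

$$L=PQf=QPf.$$

It has degree at most $m_1$ in $x$ and at most $m_2$ in $y$, and it agrees with $f$ on $X\times Y$. In Prékopa's notation, $Pf$, $Qf$ and $L$ are $L^{(1)}_{I_1}$, $L^{(2)}_{I_2}$ and $L_{I_1I_2}$.

**Conditions on $f$**

Condition (i) consists of (i a) and (i b), and condition (ii) of (ii a) and (ii b).

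(i a) For each $y\in Z_2$, the divided differences of order $m_1+1$ of $f(\cdot,y)$ are positive.

(i b) For each $x\in Z_1$, those of order $m_2+1$ of $(Pf)(x,\cdot)$ are positive.

(ii a) For each $x\in Z_1$, those of order $m_2+1$ of $f(x,\cdot)$ are positive.

(ii b) For each $y\in Z_2$, those of order $m_1+1$ of $(Qf)(\cdot,y)$ are positive.

(iii$_\varepsilon$) Conditions (i b) and (ii b) hold, and $\varepsilon\,[T]_y[S]_xf\ge0$ for all $S\subseteq Z_1$, $T\subseteq Z_2$ with $|S|=m_1+2$, $|T|=m_2+2$.

(iv) Outside $X\times Y$ we have $\varepsilon(f-N)>0$, where

$$N(x,y)=\sum_{i=0}^{m_1}\sum_{j=0}^{m_2}\bigl([Y_{j+1}]_y[X_{i+1}]_xf\bigr)\,\omega_{X_i}(x)\,\omega_{Y_j}(y).$$

Here $X_i$ and $Y_j$ consist of the first $i$ points of $X$ and the first $j$ points of $Y$, and $\omega_\emptyset=1$.

Prékopa's condition (iii) requires (i b), (ii b) and $[T]_y[S]_xf>0$. For $\varepsilon=1$ it implies (iii$_\varepsilon$), while for $\varepsilon=-1$ it has the opposite sign. The other conditions are his. (The products printed in his (iv) each have one factor too many, but his text identifies the sum as the Newton form, which is $N$.)

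## 4. Bounds for $E[f(\xi_1,\xi_2)]$

**THEOREM 4.1** *Let $X$ and $Y$ both have sign $\varepsilon$, and let one of* (i), (ii), (iii$_\varepsilon$), (iv) *hold. Then $f=L$ on $X\times Y$, and*

$$\varepsilon\,\bigl(f(x,y)-L(x,y)\bigr)>0 \tag{4.1}$$

*at all other points of $Z_1\times Z_2$. The columns belonging to $X\times Y$ form a dual feasible basis $B$ of* (1.1).

**PROOF** Assume (i), and write

$$\varepsilon(f-L)=\varepsilon(f-Pf)+\varepsilon(Pf-QPf). \tag{4.2}$$

Apply Lemma 2.1 to $f(\cdot,y)$ and to $(Pf)(x,\cdot)$. Both terms on the right are nonnegative. The first is positive if $x\notin X$, and the second is positive if $y\notin Y$. This proves (4.1). Case (ii) follows by exchanging the variables.

Assume (iii$_\varepsilon$). It is enough to prove (i a). Take $S\subseteq Z_1$ with $|S|=m_1+2$, and regard $h=[S]_xf$ as a function of $y$. The divided differences of $\varepsilon h$ of order $m_2+1$ are nonnegative. Lemma 2.1 applied to $\varepsilon h$, followed by (ii b), gives

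$$[S]_xf=h\ \ge\ Qh=[S]_xQf\ >\ 0\quad\text{on }Z_2,$$

which is (i a).

Condition (iv) is (4.1) itself. Indeed, adding the nodes one at a time in (2.3) gives $P_Xh=\sum_{i=0}^{m_1}([X_{i+1}]h)\,\omega_{X_i}$ for any $h$ on $Z_1$, and doing so in both variables gives $L=N$.

Finally, for any $f$ the coefficient vector of $L$ solves $B^{\mathrm T}\mathbf u=\mathbf f_B$. Since the right side can be arbitrary, the square matrix $B$ is nonsingular. Its dual vector satisfies $\mathbf u^{\mathrm T}\mathbf a=L$, so (1.2) holds. □

**THEOREM 4.2** *Under the assumptions of Theorem 4.1, write $L=\sum u_{\alpha\beta}x^\alpha y^\beta$. Then*

$$E[L(\xi_1,\xi_2)]=\sum_{\alpha=0}^{m_1}\sum_{\beta=0}^{m_2}u_{\alpha\beta}\,\mu_{\alpha\beta}$$

*is a lower bound for $E[f(\xi_1,\xi_2)]$ if $\varepsilon=1$, and an upper bound if $\varepsilon=-1$. It equals the optimum value of* (1.1) *if and only if $B$ is primal feasible.*

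**PROOF** Take expectations in $\varepsilon(f-L)\ge0$. By (4.1), equality holds exactly for the distributions concentrated on $X\times Y$. Such a distribution with the given moments exists if and only if $B^{-1}\mathbf b\ge0$. □

**REMARK** The total degree of $L$ is at most $m_1+m_2$, so the bound is also available when the moments of total order at most $m_1+m_2$ are known. Choosing the best admissible $X,Y$ gives Theorem 5.3 of Prékopa (1993), with (iii$_\varepsilon$) in place of (iii).

His Theorem 5.4 treats total order two. It assumes positive divided differences of the orders $(k,0)$ and $(0,k)$ for $k=1,2,3$, and of the orders $(1,2)$ and $(2,1)$. If $X$ consists of one or both endpoints of $Z_1$, then $(Pf)(x,\cdot)$ is a convex combination of sections of $f$, so (i) holds. This observation and its symmetric version give five of the six inequalities of that theorem.

The sixth, his (5.12), concerns pairs of neighbors $X=\{a<a'\}$ and $Y=\{b<b'\}$, and it needs a restriction. For $|T|=3$, the affine function $[T]_yPf$ of $x$ has positive slope and is positive at $a$. So (4.2) proves the inequality for $x\ge a$, and by symmetry for $y\ge b$. Elsewhere it can fail. For $f=3^{x+y}$ on $\{0,1,2,3\}^2$ and $X=Y=\{1,2\}$, all divided differences are positive, but $L=(6x-3)(6y-3)$ and $L(0,0)=9>f(0,0)$.

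## 5. Condition (iii) in the Maximization Problem

We now show that the original condition (iii) does not give an upper bound. Let $X\ne Z_1$ and $Y\ne Z_2$ be any node sets of sign $-1$, and for $c>0$ put

$$f(x,y)=\omega_X(x)+\omega_Y(y)+c\,\omega_X(x)\,\omega_Y(y).$$

Then $Pf=\omega_Y$, $Qf=\omega_X$ and $L=0$. Since $\omega_X$ and $\omega_Y$ are monic, all divided differences in (i b) and (ii b) equal $1$, and all those of order $(m_1+1,m_2+1)$ equal $c$. Thus (iii) holds. But for $x\notin X$ and $y\notin Y$, the product $\omega_X(x)\omega_Y(y)$ is positive. For large $c$ we get $f(x,y)>L(x,y)$, so $X\times Y$ is not dual feasible in the maximization problem.

**NUMERICAL EXAMPLE** Take $Z_1=Z_2=\{-1,0,1\}$, $m_1=m_2=1$, $X=Y=\{-1,1\}$ and $c=3$, so that

$$f(x,y)=(x^2-1)+(y^2-1)+3(x^2-1)(y^2-1).$$

If $\xi_1=\xi_2=0$ with probability one, then

$$E[f(\xi_1,\xi_2)]=1>0=E[L(\xi_1,\xi_2)].$$

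Hence the upper bound on the expectation in Theorem 5.2(b) of Prékopa (1993) also fails under (iii).

**REMARK** We have understood dual feasibility of $X$ and $Y$ as in Section 2, which agrees with the patterns listed in Prékopa's Theorem 5.2. One could read his Theorem 5.1 as also requiring $X$ to be dual feasible for every objective $f(\cdot,y)$, $y\in Z_2$. Under that reading the eighth case is true, and (4.2) proves it with no use of mixed differences.

Indeed, the added requirement says that the first term on the right of (4.2) is nonnegative. By (i b), the second term is nonnegative, and it is positive for $y\notin Y$. For $y\in Y$ we have $f(\cdot,y)=(Qf)(\cdot,y)$, so (ii b) and Lemma 2.1 make the first term positive for $x\notin X$. This gives (4.1).
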